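# An Inertia-Free Filter Line-Search Algorithm for Nonlinear Programs with Degenerate Definable Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend the convergence theorem for the inertia-free filter line-search algorithm of Chiang and Zavala to constraints that satisfy no constraint qualification. The augmented matrix need not have a bounded inverse, and the linear systems may be solved inexactly. The new ingredient is a dual regularization proportional to the square of the constraint violation. We fix the barrier parameter and assume bounded iterates and Hessian approximations, successful restoration, and one limit point strictly inside the bounds. For analytic constraints, and more generally for constraints definable in an o-minimal structure, we prove that the violation tends to zero and that every limit point of lowest barrier value satisfies a sequential KKT condition. This extends to all limit points if the increase of the barrier function during restoration is suitably controlled. Under a local error bound these points are KKT points. Counterexamples show that the square cannot be replaced by another power and that definability cannot be replaced by smoothness.

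**Keywords** inertia · filter line-search · rank deficiency · dual regularization · sequential optimality conditions

## 1 Introduction

The filter line-search algorithm of Wächter and Biegler [20], which builds on [10] and underlies IPOPT [21], globalizes Newton's method without a penalty parameter. Its analysis assumes a positive definite reduced Hessian, and checking this requires the inertia of the augmented matrix. Chiang and Zavala [6] replaced that check with a curvature test along the computed step. Their main theorem states that the constraint violation tends to zero and that a criticality measure vanishes along a subsequence.

That theorem assumes uniformly full-rank Jacobians and uniformly invertible augmented matrices. These conditions are hard to monitor with the linear solvers for which the method is intended, and they often fail. About 13% of the small-scale test problems in [6] have nearly rank-deficient Jacobians. The authors regularize the (2,2) block for these problems and point out that neither their theory nor that of [20] then applies. They also leave open whether uniform invertibility can be dropped when the normal step is controlled.

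Other penalty-free methods have similar limitations. The filter and funnel analyses in [11,16] deliver either a KKT point or a point at which the Mangasarian–Fromovitz condition fails. The second outcome carries no information when that condition fails on the whole feasible set, as it does with a redundant equation. Stationarity of all limit points has been proved for modified filters under a constraint qualification [13,15]. Chiang, Huang, and Zavala [5] accommodate dual regularization by placing an augmented Lagrangian in the filter.

Among merit-function methods, those of [3,8] allow rank deficiency, but their guarantees of dual feasibility need regular Jacobians or a merit parameter that does not degenerate. The recent method of Li and Milz [18] controls a Fritz John residual under a condition that implies an error bound. The guarantees closest to ours concern augmented Lagrangian methods. They reach complementary approximate KKT (CAKKT) points under a Łojasiewicz-type inequality [2] and KKT points under conditions of error-bound type [14]. Related results hold for stabilized SQP methods [12]. These methods rely on a penalty function and on updates of its parameter. Newton's method by itself need not produce approximate KKT sequences [1].

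In this work, we obtain such guarantees for the filter line search while keeping its acceptance rules and the full-step curvature test of [6]. Whenever the unregularized solve fails or returns a large multiplier, we regularize the (2,2) block by a multiple of $\|c(x_k)\|^2$. A squared residual is a familiar Levenberg–Marquardt parameter for systems of equations [23], and residual-dependent dual regularization goes back to stabilized SQP [22]. Both were introduced to obtain fast local convergence. Here the regularization makes the step a descent direction for both filter criteria near any nonstationary feasible point of a definable constraint system.

We consider a fixed barrier parameter, bounded iterates and Hessian approximations, and a restoration phase that always returns. We prove that the violation tends to zero. If the constraints are definable and some limit point is strictly positive, then every limit point of lowest barrier value satisfies a condition that implies CAKKT, and the computed multipliers certify it. A growth condition on restoration extends this to all limit points. If a local error bound is assumed in place of definability, the same statements hold with KKT points. For full-rank Jacobians and normal steps of the order of the violation, we also remove the invertibility assumption from the original algorithm.

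Section 2 describes the algorithm, and Section 3 recalls the existing theory. Section 4 presents the new strategy and its analysis. Section 5 gives the counterexamples, and Section 6 concludes.

## 2 Interior-Point Framework

Consider the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge 0,$$
where $c$ takes values in $\mathbb R^m$. For a fixed $\mu>0$, the barrier subproblem is
$$\min_{x>0}\ \varphi(x):=f(x)-\mu\sum_{j=1}^n\ln x^{(j)}\quad\text{s.t.}\quad c(x)=0. \tag{1}$$
All norms are Euclidean. We write $g:=\nabla\varphi$, $J:=\nabla c^T$, and $\theta:=\|c\|$, and a subscript $k$ denotes evaluation at $x_k$. A feasible point is a KKT point of (1) if $g+J^T\lambda=0$ for some $\lambda$.

The step $d_k$ and multiplier $\lambda_k$ are exact or approximate solutions of
$$\begin{bmatrix}W_k&J_k^T\\ J_k&-\rho_k I\end{bmatrix}\begin{bmatrix}d_k\\ \lambda_k\end{bmatrix}=-\begin{bmatrix}g_k\\ c_k\end{bmatrix},\qquad W_k:=H_k+\Sigma_k+\delta_kI. \tag{2}$$
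Here, $H_k$ approximates the Hessian of $f+\lambda^Tc$, and $\Sigma_k$ approximates $\mu X_k^{-2}$ with $X_k:=\operatorname{diag}(x_k)$. The numbers $\delta_k,\rho_k\ge0$ are the primal and dual regularization parameters.

We use the line search of [6,20]. Fix $\gamma_\theta,\gamma_\varphi,\eta,\tau\in(0,1)$, $\gamma_\alpha\in(0,1]$, $\kappa_\theta>0$, $s_\theta>1$, $s_\varphi\ge1$, and $0<\tau_1\le\tau_2<1$. Given the filter $\mathcal F_k\subset\mathbb R^2$, a trial point $x^+=x_k+\alpha d_k$ is tested with the following conditions.

- *Filter Condition FC:* $(\theta(x^+),\varphi(x^+))\notin\mathcal F_k$.
- *Switching Condition SC:* $g_k^Td_k<0$ and $\alpha(-g_k^Td_k)^{s_\varphi}>\kappa_\theta\theta_k^{s_\theta}$.
- *Armijo Condition AC:* $\varphi(x^+)\le\varphi_k+\eta\alpha g_k^Td_k$.
- *Sufficient Decrease Condition SDC:* $\theta(x^+)\le(1-\gamma_\theta)\theta_k$ or $\varphi(x^+)\le\varphi_k-\gamma_\varphi\theta_k$.

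The first trial stepsize is $\alpha_k^{max}:=\max\{\alpha\in(0,1]:x_k+\alpha d_k\ge(1-\tau)x_k\}$. If $g_k^Td_k<0$, the threshold for restoration is
$$\alpha_k^{min}:=\gamma_\alpha\min\left\{\gamma_\theta,\ \frac{\gamma_\varphi\theta_k}{-g_k^Td_k},\ \frac{\kappa_\theta\theta_k^{s_\theta}}{(-g_k^Td_k)^{s_\varphi}}\right\}. \tag{3}$$
Otherwise it is $\alpha_k^{min}:=\gamma_\alpha\gamma_\theta$.

**FILTER LINE-SEARCH ALGORITHM**

0. **Initialize.** Choose $x_0>0$ and $\theta_{max}\in(\theta_0,\infty)$. Set $\mathcal F_0:=\{(\theta,\varphi):\theta\ge\theta_{max}\}$ and $k\leftarrow0$.
1. **Compute Step.** Obtain $(d_k,\lambda_k)$. Stop if $\theta_k=0$ and $d_k=0$.
2. **Line Search.** Set $\alpha\leftarrow\alpha_k^{max}$.
   - (a) If $\alpha\le\alpha_k^{min}$, go to Step 3.
   - (b) If FC, SC, and AC hold, set $\alpha_k:=\alpha$, $x_{k+1}:=x^+$, $\mathcal F_{k+1}:=\mathcal F_k$, and go to Step 5.
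   - (c) If FC and SDC hold and SC fails, set $\alpha_k:=\alpha$, $x_{k+1}:=x^+$, and go to Step 4.
   - (d) Replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$ and return to (a).
3. **Restoration.** Find any $x_{k+1}>0$ that satisfies FC and SDC in place of $x^+$.
4. **Augment Filter.** Set $\mathcal F_{k+1}:=\mathcal F_k\cup\{(\theta,\varphi):\theta\ge(1-\gamma_\theta)\theta_k,\ \varphi\ge\varphi_k-\gamma_\varphi\theta_k\}$.
5. **Continue.** Set $k\leftarrow k+1$ and go to Step 1.

As in [6,20], the convergence results concern infinite runs, so every call to Step 3 is assumed to succeed. Iterations that end in Step 2(b) are called *f-iterations*, and they strictly decrease $\varphi$. We denote the set of all other iterations by $\mathcal A$. Conditions FC and SDC give $\theta_k<\theta_{max}$ and
$$\theta_k\le(1-\gamma_\theta)\theta_j\quad\text{or}\quad\varphi_k\le\varphi_j-\gamma_\varphi\theta_j\qquad\text{for all }j\in\mathcal A,\ k>j. \tag{4}$$
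Define $w_k:=\min\big(\{\theta_{max}\}\cup\{(1-\gamma_\theta)\theta_j:j\in\mathcal A,\ j<k\}\big)$. By (4) and the form of the filter, FC holds whenever
$$\big[\theta(x^+)<\theta_k\ \text{ and }\ \varphi(x^+)<\varphi_k\big]\qquad\text{or}\qquad\theta(x^+)<w_k. \tag{5}$$

## 3 Full-Rank Strategy

The theory in [6] takes $\rho_k=0$, uses exact solves, and increases $\delta_k$ until a curvature test holds. In the first variant, $d_k=n_k+t_k$, where
$$J_kn_k=-c_k,\qquad W_kt_k+J_k^T\lambda_k=-(g_k+W_kn_k),\qquad J_kt_k=0. \tag{6}$$
The normal step $n_k$ is computed from (2) with $g_k$ replaced by zero, and the test is
$$t_k^TW_kt_k+\max\{t_k^TW_kn_k-g_k^Tn_k,0\}\ge\alpha_t\|t_k\|^2. \tag{7}$$
The second variant tests the full step:
$$d_k^TW_kd_k+\max\{-\lambda_k^Tc_k,0\}\ge\alpha_d\|d_k\|^2. \tag{8}$$
Here, $\alpha_t,\alpha_d>0$ are constants.

Theorem 2 of [6] gives $\theta_k\to0$ and $\liminf\|t_k\|=0$ under the following hypotheses, of which the first four concern iterations that do not call restoration.

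**Assumptions (RG)**

- (RG1) The functions $\varphi$ and $c$ and their first two derivatives are bounded along the steps.
- (RG2) The matrices $W_k$ are bounded.
- (RG3) (a) Test (7) holds. (b) The matrices in (2) have bounded inverses.
- (RG4) Each $J_k$ has full row rank, with smallest singular value at least $c_A>0$.
- (RG5) Restoration is not called when $\theta_k\le\theta_{inc}$, for some $\theta_{inc}>0$.

Without a uniform rank condition, nearly dependent linearized constraints can block directions in which the feasible set does extend. The steps can then tend to zero at a nonstationary point even though every linear system is nonsingular. Section 5.1 gives an example.

## 4 Rank-Free Strategy

We use the dual regularization
$$\hat\rho_k:=\frac{\alpha_d\,\theta_k^2}{1+\|g_k\|^2}. \tag{9}$$
For trial values $\delta,\rho$ and a trial pair $(d,\lambda)$, set $W:=H_k+\Sigma_k+\delta I$ and
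$$r_d:=Wd+J_k^T\lambda+g_k,\qquad r_c:=J_kd-\rho\lambda+c_k.$$
Given $\kappa_r\ge0$, we call a solve *successful* if
$$\|r_d\|\le\kappa_r\|d\|,\qquad\|r_c\|\le\theta_k/4,\qquad|\lambda^Tr_c|\le\kappa_r\|d\|^2. \tag{10}$$
Residual tests of this kind are standard in inexact SQP [4]. Our curvature test is
$$\alpha_d\|d\|^2+\rho\|\lambda\|^2\le-g_k^Td+\max\{\lambda^Tc_k,0\}. \tag{11}$$
The definitions of the residuals give
$$-g_k^Td+\lambda^Tc_k-\rho\|\lambda\|^2=d^TWd-d^Tr_d+\lambda^Tr_c. \tag{12}$$
Hence (11) is the same as (8) for exact solves.

**PRIMAL-DUAL REGULARIZATION (PDR)**

- PDR-1 Set $\delta\leftarrow0$, and set either $\rho\leftarrow0$ or $\rho\leftarrow\hat\rho_k$.
- PDR-2 Attempt to compute $(d,\lambda)$ satisfying (10).
- PDR-3 If $\rho\ne\hat\rho_k$ and either the attempt failed or $\|\lambda\|>\kappa_\lambda(1+\|d\|)$, set $\rho\leftarrow\hat\rho_k$ and go to PDR-2.
- PDR-4 If the attempt succeeded and (11) holds, return $(d_k,\lambda_k,\delta_k,\rho_k):=(d,\lambda,\delta,\rho)$.
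- PDR-5 If $\delta=0$, choose a new $\delta\in[\delta^{min},\max\{\delta^0,\delta^{last}\}]$. Otherwise set $\delta\leftarrow\kappa^+\delta$. Go to PDR-2.

Here, $\kappa_\lambda>0$, $\kappa^+>1$, and $0<\delta^{min}\le\delta^0$ are constants. The number $\delta^{last}$ is the most recent positive value of $\delta$ that was returned, and is initially zero. The procedure uses neither inertia nor rank information.

**Assumptions (A)**

- (A1) The functions $f$ and $c$ have locally Lipschitz first derivatives on an open set containing $\{x\ge0\}$.
- (A2) The sequence $\{x_k\}$ is bounded.
- (A3) The matrices $H_k,\Sigma_k$ are symmetric, with $\|H_k\|\le M_H$ and $0\preceq\Sigma_k\preceq\kappa_\Sigma X_k^{-2}$ for constants $M_H,\kappa_\Sigma$.
- (A4) The attempt in PDR-2 succeeds whenever $W\succ0$ and $\rho=\hat\rho_k$.

Assumption (A4) concerns only the linear solver, because an exact solution exists in that situation. If $\theta_k>0$, then $W+J_k^TJ_k/\rho\succ0$. If $\theta_k=0$, the system is the optimality system of a strictly convex quadratic program on the null space of $J_k$.

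**Lemma 1** *Let (A1), (A3), and (A4) hold. Then PDR and the line search terminate finitely, $\{\delta_k\}$ is bounded, and $w_k>0$ for all $k$. If $\theta_k=0$, then either $k$ is an f-iteration or the algorithm stops at a KKT point.*

*Proof:* The value of $\rho$ changes at most once in PDR. If $\delta\ge\delta^*:=M_H+\alpha_d+2\kappa_r$, then $W\succeq(\alpha_d+2\kappa_r)I$. By (A4), PDR-4 is then reached with a successful solve, and (10) and (12) imply (11). Thus PDR terminates, and $\delta_k\le\max\{\delta^0,\kappa^+\delta^*\}$ by induction.

If $\theta_k>0$, the line search terminates because $\alpha_k^{min}>0$. Let $\theta_k=0$, and assume inductively that $w_k>0$. If $d_k=0$, then (10) gives $g_k+J_k^T\lambda_k=0$. Otherwise (11) gives $g_k^Td_k<0$, so $\alpha_k^{min}=0$ and SC holds for every $\alpha>0$. All small stepsizes satisfy AC and $\theta(x^+)<w_k$. Therefore $k$ is an f-iteration. The filter is thus augmented only when $\theta_k>0$, which keeps $w_{k+1}>0$. □

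### 4.1 Stationarity and Reducibility

Without a constraint qualification, a minimizer need not be a KKT point. We call a feasible point $x^*>0$ *asymptotically stationary* if there are $y_i\to x^*$ and $\pi_i\in\mathbb R^m$ such that
$$g(y_i)+J(y_i)^T\pi_i\to0\qquad\text{and}\qquad\theta(y_i)\|\pi_i\|\to0. \tag{13}$$
This implies the CAKKT condition of [2], in which the second limit is replaced by $\sum_j|\pi_i^{(j)}c^{(j)}(y_i)|\to0$.

Condition (13) remains informative for very degenerate constraints. For example, let $c^{(j)}=(h^{(j)})^2$, where $h$ has a full-rank Jacobian. Every feasible point is then a Fritz John point. Projecting (13) onto the null space of $\nabla h(y_i)^T$, however, yields the KKT conditions for the constraints $h=0$.

Let $\mathcal S:=\{x\ge0:c(x)=0\}$. We say that the *error bound* holds at $x^*\in\mathcal S$ if $\operatorname{dist}(x,\mathcal S)\le\kappa\theta(x)$ for some $\kappa>0$ and all $x$ near $x^*$. Full row rank of $J(x^*)$ at a point $x^*>0$ implies the error bound, but the error bound also permits redundant constraints. The next lemma uses standard arguments and is included for completeness.

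**Lemma 2** *Let (A1) hold. (i) Every local minimizer of (1) is asymptotically stationary. (ii) An asymptotically stationary point at which the error bound holds is a KKT point.*

*Proof:* For (i), let $y_i$ minimize $\varphi(x)+\|x-x^*\|^2+\frac i2\theta(x)^2$ over a small closed ball around $x^*$. The minimum is at most $\varphi(x^*)$. It follows that $y_i\to x^*$ and $i\theta(y_i)^2\to0$. Thus (13) holds with $\pi_i:=ic(y_i)$.

For (ii), take $\bar x\in\mathcal S$ near $x^*$ and a unit vector $e$ in the range of $J(\bar x)^T$. For small $t>0$, let $\bar x+tz_t$ be a point of $\mathcal S$ nearest to $\bar x+te$. Then $\|z_t\|\le2$, and any limit point $z$ as $t\downarrow0$ satisfies $J(\bar x)z=0$. Hence $z\perp e$, and the error bound gives
$$1\le\|e-z\|\le\kappa\|J(\bar x)e\|.$$
The nonzero singular values of $J(\bar x)$ are therefore at least $1/\kappa$.

Now let $\bar y_i\in\mathcal S$ be nearest to $y_i$. We have $\|(J(y_i)-J(\bar y_i))^T\pi_i\|=O(\theta(y_i)\|\pi_i\|)$, so $J(\bar y_i)^T\pi_i\to-g(x^*)$. By the singular value bound, there are bounded $\bar\pi_i$ with $J(\bar y_i)^T\bar\pi_i=J(\bar y_i)^T\pi_i$. Any limit point of $\{\bar\pi_i\}$ is a KKT multiplier. □

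In place of the smallest singular value of $J$, our analysis uses
$$\nu(x):=\min_{z\in\mathbb R^n}\left(\|z\|^2+\frac{\|c(x)+J(x)z\|^2}{\theta(x)^2}\right)^{1/2}\qquad\text{if }\theta(x)>0,$$
with $\nu(x):=0$ if $\theta(x)=0$. Thus $0\le\nu\le1$, and $\nu$ is small when a short step removes most of the linearized violation. Where $\theta>0$ we have $\nu^2=c^T(JJ^T+\theta^2I)^{-1}c$, so $\nu$ is continuous there. Writing $c=(c+Jz)-Jz$ with the minimizing $z$ gives
$$\lambda^Tc\le\nu\,(\|J^T\lambda\|+\theta\|\lambda\|)\quad\text{for all }\lambda,\qquad\theta\le\nu\,(\theta+\|J\|). \tag{14}$$

A *Dini function* is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\int_0^1\omega(s)\,ds/s<\infty$. Such a function tends to zero at the origin. We call $c$ *reducible* at a feasible point $x^*$ if $\nu(x)\to0$ as $x\to x^*$. We call $c$ *Dini-reducible* if every compact box $K\subset\{x>0\}$ admits a Dini function $\omega$ with $\nu\le\omega(\theta)$ on $K$. This implies reducibility at every feasible $x^*>0$.

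We call $c$ *definable* if its restriction to each such box is definable in an o-minimal expansion of the real field. Real analytic maps and semialgebraic maps are definable in this sense. We use two facts from [9]. First, a definable family of nonempty sets has a definable selection. Second, a definable function $(0,s_0)\to\mathbb R$ is $C^1$ and monotone on some interval $(0,s_1)$. The curve argument below is in the spirit of Kurdyka [17].

**Lemma 3** *Let (A1) hold. (i) If $c$ is definable, then it is Dini-reducible. (ii) If the error bound holds at a feasible $x^*>0$, then $c$ is reducible at $x^*$. If it holds at every such point, then $c$ is Dini-reducible.*

*Proof:* For (i), fix a box $K$, which we may take to have nonempty interior. Because $K$ is compact and connected, there is $s_0>0$ such that $\theta$ takes on $K$ either none or all of the values in $(0,s_0)$. In the first case, let $\omega$ be the indicator function of $[s_0,\infty)$. In the second case, define
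$$N(s):=\max\{\nu(x):x\in K,\ \theta(x)=s\},\qquad0<s<s_0.$$
Choose a definable maximizer $\xi(s)$, and write $c(\xi(s))=s\,e(s)$ with $\|e(s)\|=1$. After decreasing $s_0$, we may assume that $N$ and all components of $\xi$ and $e$ are $C^1$ and monotone.

Differentiation gives $J(\xi)\xi'=e+se'$. The vector $z:=-s\xi'$ therefore satisfies $c(\xi)+J(\xi)z=-s^2e'$, and so
$$N(s)\le s\,(\|\xi'(s)\|+\|e'(s)\|).$$
Bounded monotone functions have integrable derivatives, so $\int_0^{s_0}N(s)\,ds/s<\infty$. A nonnegative monotone function with this property is nondecreasing. We take $\omega(0):=0$, $\omega:=N$ on $(0,s_0)$, and $\omega:=1$ on $[s_0,\infty)$.

For (ii), let $x+z$ be a point of $\mathcal S$ nearest to $x$. Near $x^*$ we have $\|z\|\le\kappa\theta(x)$ and $\|c(x)+J(x)z\|=O(\|z\|^2)$. Thus $\nu=O(\theta)$ near $x^*$. If this holds at every feasible point of $K$, then compactness and $\nu\le1$ give $\nu\le C\theta$ on $K$. □

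### 4.2 Global Convergence

Throughout this subsection, assumptions (A) hold, the steps come from PDR, and the run is infinite. Our criticality measure is
$$\Psi_k:=\big(\|d_k\|^2+\theta_k^2\|\lambda_k\|^2\big)^{1/2}.$$
For $\Phi\in\mathbb R$, let $\mathcal I_\Phi:=\{k:\varphi_k\le\Phi\}$. By (A1) and (A2), $\{\varphi_k\}$ is bounded below, and the iterates with $k\in\mathcal I_\Phi$ lie in a compact subset of $\{x>0\}$. Consequently,
$$\varphi_*:=\liminf_{k\to\infty}\varphi_k$$
is finite if and only if some limit point is strictly positive. We also have $\theta_k=O(\nu_k)$ by (14).

The next lemma does the work of (RG3b) and (RG4).

**Lemma 4** *For each $\Phi$ there are positive constants $G,M,D,\beta,C,\nu^\circ$ such that, for all $k\in\mathcal I_\Phi$,*

*(a) $\|g_k\|\le G$, $\ \|g_k+J_k^T\lambda_k\|\le M\|d_k\|$, and $\Psi_k\le D$;*

*(b) $g_k^Td_k\le-\beta\Psi_k^2+C\nu_k$;*

*(c) $\|c_k+J_kd_k\|\le\frac78\theta_k$ if $\nu_k\le\nu^\circ$.*

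*Proof:* We omit the index $k$. By compactness, (A3), and Lemma 1, we can choose $G\ge\|g\|$ and $M\ge\|W\|+\kappa_r$ on $\mathcal I_\Phi$. The second bound in (a) then follows from (10). Set $\beta:=\alpha_d/(1+G^2)$. We distinguish two cases.

In the first case, $\rho=\hat\rho\ge\beta\theta^2$. Then (11) gives
$$\beta\Psi^2\le-g^Td+\max\{\lambda^Tc,0\}\le(G+1)\Psi, \tag{15}$$
so $\Psi$ is bounded. In the second case, $\rho=0$ and $\|\lambda\|\le\kappa_\lambda(1+\|d\|)$. Then
$$\alpha_d\|d\|^2\le G\|d\|+\kappa_\lambda\theta_{max}(1+\|d\|),$$
so $d$, $\lambda$, and $\Psi$ are bounded. This proves (a).

By (14) and (a),
$$\lambda^Tc\le C_1\nu,\qquad C_1:=G+MD+D.$$
In the first case, (b) now follows from (15). In the second case, (11) gives $\beta\|d\|^2\le-g^Td+C_1\nu$, while $\theta^2\|\lambda\|^2=O(\theta)=O(\nu)$. This again gives (b).

For (c), note that $\|c+Jd\|\le\rho\|\lambda\|+\theta/4$ by (10). From (11),
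$$\rho\|\lambda\|^2\le\|g\|\|d\|-\alpha_d\|d\|^2+C_1\nu\le\frac{\|g\|^2}{4\alpha_d}+C_1\nu.$$
Multiplying by $\rho\le\hat\rho$ and using (9), we obtain $\rho^2\|\lambda\|^2\le\theta^2(\frac14+\alpha_dC_1\nu)$. Hence $\rho\|\lambda\|\le\frac58\theta$ when $\nu\le\nu^\circ:=9/(64\alpha_dC_1)$. □

Both sides of the scaling (9) were used. The lower bound on $\rho_k/\theta_k^2$ gave descent for $\varphi$, and the upper bound gave descent for $\theta$.

By Lemma 4 and the definition of $\alpha_k^{max}$, the points $x_k+\alpha d_k$ with $k\in\mathcal I_\Phi$ and $0\le\alpha\le\alpha_k^{max}$ lie in a compact box in $\{x>0\}$. Moreover, $\alpha_k^{max}\ge\bar\alpha$ for some $\bar\alpha>0$. For these $k$ and $\alpha$, Taylor's theorem gives a constant $L>0$ such that
$$\varphi(x_k+\alpha d_k)\le\varphi_k+\alpha g_k^Td_k+L\alpha^2\|d_k\|^2, \tag{16}$$
$$\theta(x_k+\alpha d_k)\le(1-\alpha)\theta_k+\alpha\|c_k+J_kd_k\|+L\alpha^2\|d_k\|^2. \tag{17}$$
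The next two lemmas adapt arguments of [20] to these estimates.

**Lemma 5** *For each $\Phi$ and $\epsilon>0$ there are $\bar\nu,\sigma,b>0$ with the following property. If $k\in\mathcal I_\Phi$, $\Psi_k\ge\epsilon$, and $\nu_k\le\bar\nu$, then $k$ is an f-iteration and*
$$\varphi_k-\varphi_{k+1}\ge\eta\sigma\alpha_k\ge\frac{\eta\sigma}{D}\|x_{k+1}-x_k\|. \tag{18}$$
*If also $\theta_k\le w_k/2$, then $\alpha_k\ge b\min\{1,\sqrt{w_k}\}$.*

*Proof:* Set $\sigma:=\beta\epsilon^2/2$ and take $\bar\nu\le\min\{\nu^\circ,\sigma/C\}$. Lemma 4 gives $g_k^Td_k\le-\sigma$. By (16), AC holds for
$$0<\alpha\le\alpha_A:=\min\{\bar\alpha,\ (1-\eta)\sigma/(LD^2)\}.$$
For these stepsizes, (17) gives
$$\theta(x_k+\alpha d_k)\le(1-\alpha/8)\theta_k+LD^2\alpha^2. \tag{19}$$

If $\theta_k=0$, then $k$ is an f-iteration by Lemma 1. Otherwise set $\alpha':=\theta_k/(16LD^2)$. Because $\theta_k=O(\nu_k)$ and $s_\theta>1$, we can decrease $\bar\nu$, independently of $k$, so that
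$$\alpha'\le\alpha_A\qquad\text{and}\qquad\tau_1\alpha'\sigma^{s_\varphi}>\kappa_\theta\theta_k^{s_\theta}.$$
Every $\alpha\ge\tau_1\alpha'$ then satisfies SC and, by (3), exceeds $\alpha_k^{min}$. Every $\alpha\in(0,\alpha']$ satisfies AC and strictly decreases both $\theta$ and $\varphi$, so it satisfies FC by (5). Backtracking starts at a stepsize of at least $\alpha'$ and cannot skip the interval $[\tau_1\alpha',\alpha']$. It therefore ends in Step 2(b). Inequality (18) follows from AC.

Finally, let $\theta_k\le w_k/2$. By (19) and (5), FC and AC hold for
$$0<\alpha\le\alpha'':=\min\{\alpha_A,\ (w_k/(4LD^2))^{1/2}\}.$$
All rejected stepsizes satisfy SC, because $\alpha_k$ does. They must therefore exceed $\alpha''$. Since $\alpha_k^{max}\ge\alpha''$, we obtain $\alpha_k\ge\tau_1\alpha''$. □

**Lemma 6** *We have $\theta_k\to0$.*

*Proof:* We first show that $\theta_k\to0$ along $\mathcal A$ if this set is infinite. Otherwise, along some subsequence of $\mathcal A$, $\theta_k$ has a positive limit and $\varphi_k$ has a limit in $(-\infty,\infty]$. Take $j$ large in this subsequence, and then $k>j$ large enough. Both alternatives in (4) fail, a contradiction.

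Now suppose that $\mathcal K:=\{k:\theta_k\ge\epsilon\}$ is infinite for some $\epsilon>0$. If $\mathcal A$ is finite, then $\varphi_k$ eventually decreases. If $\mathcal A$ is infinite, it contains some $j$ with $\theta_j<\epsilon$, and (4) gives $\varphi_k\le\varphi_j$ for all $k\in\mathcal K$ with $k>j$. In both cases $\mathcal K\subset\mathcal I_\Phi$ for some $\Phi$.

By the first paragraph, all large $k\in\mathcal K$ are f-iterations. For them, SC, AC, and $-g_k^Td_k\le GD$ give
$$\varphi_k-\varphi_{k+1}\ge\eta\kappa_\theta\epsilon^{s_\theta}(GD)^{1-s_\varphi}=:\Delta>0.$$
Let $k<k'$ be large consecutive elements of $\mathcal K$. If no element of $\mathcal A$ lies between them, then $\varphi_{k'}\le\varphi_k-\Delta$. Otherwise let $j$ be the first such element. Since $\theta_j<\epsilon\le\theta_{k'}$, (4) gives $\varphi_{k'}\le\varphi_j\le\varphi_k-\Delta$. Thus $\varphi_k\to-\infty$ along $\mathcal K$, which is impossible. □

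So far the restoration phase has been arbitrary. To reach every limit point we add the following condition.

- (R) For each $\Phi$ there is a Dini function $\omega$ such that $\varphi_{k+1}\le\varphi_k+\omega(\theta_k)$ for all but finitely many $k\in\mathcal I_\Phi$ at which restoration is called.

**Lemma 7** *If $\varphi_*<\infty$, $c$ is Dini-reducible, and (R) holds, then $\varphi_k\to\varphi_*$.*

*Proof:* Set $\Phi:=\varphi_*+1$. Suppose that iteration $k\in\mathcal I_\Phi$ ends in Step 2(c), and let $a_k:=\alpha_k\max\{-g_k^Td_k,0\}$. Since SC fails and $\alpha_k\le1$, we have $a_k^{s_\varphi}\le\kappa_\theta\theta_k^{s_\theta}$. Lemma 4(b) gives $g_k^Td_k\le C\nu_k$ and $\beta\alpha_k\|d_k\|^2\le a_k+C\nu_k$. By (16),
$$\varphi_{k+1}-\varphi_k\le C\nu_k+\frac L\beta\Big((\kappa_\theta\theta_k^{s_\theta})^{1/s_\varphi}+C\nu_k\Big).$$
Combining this with Dini-reducibility and (R), we find a Dini function $\omega$ and an index $k_0$ such that
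$$\varphi_{k+1}\le\varphi_k+\omega(\theta_k)\qquad\text{for all }k\in\mathcal I_\Phi,\ k\ge k_0. \tag{20}$$
Comparison with an integral gives
$$S(t):=\sum_{i=0}^\infty\omega\big((1-\gamma_\theta)^it\big)\le\omega(t)+\frac1{|\ln(1-\gamma_\theta)|}\int_0^t\frac{\omega(s)}s\,ds,$$
so $S(t)\to0$ as $t\downarrow0$. Fix $\epsilon\in(0,\frac12)$. By Lemma 6, we can choose $k\ge k_0$ with $\varphi_k\le\varphi_*+\epsilon$ and $S(\Theta)\le\epsilon$, where $\Theta:=\sup_{j\ge k}\theta_j$.

Let $l>k$. Define $j_0$ as the last index that minimizes $\varphi_j$ over $k\le j\le l$. While $j_i<l$, define $j_{i+1}$ as the last index that minimizes $\varphi_j$ over $j_i<j\le l$. This increasing sequence ends at $l$.

If $j_i<l$, then $\varphi_j>\varphi_{j_i}$ for all $j\in(j_i,l]$. Hence $j_i\in\mathcal A$, and (4) gives $\theta_{j_{i+1}}\le(1-\gamma_\theta)\theta_{j_i}$. We also have $\varphi_{j_0}\le\varphi_k$ and $\varphi_{j_{i+1}}\le\varphi_{j_i+1}$. Induction with (20) now yields
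$$\varphi_{j_i}\le\varphi_k+\sum_{r<i}\omega\big((1-\gamma_\theta)^r\Theta\big)\le\varphi_*+2\epsilon<\Phi,$$
where the last inequality allows (20) to be used at the next index. Thus $\varphi_l\le\varphi_*+2\epsilon$ for all $l>k$. Since $\epsilon$ was arbitrary, the result follows. □

We can now state the main result. Its proof uses a path-length argument familiar from trust-region theory [7].

**Theorem 1** *Let assumptions (A) hold, and consider an infinite run of the filter line-search algorithm with steps computed by PDR.*

*(i) We have $\theta_k\to0$.*

*(ii) Suppose that $\varphi_*<\infty$. Then there is a limit point $x^*>0$ with $\varphi(x^*)=\varphi_*$. For every such limit point at which $c$ is reducible, there is a subsequence along which*
$$x_k\to x^*,\qquad d_k\to0,\qquad g_k+J_k^T\lambda_k\to0,\qquad\theta_k\|\lambda_k\|\to0. \tag{21}$$
*In particular, $x^*$ is asymptotically stationary.*

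*(iii) Suppose that $\varphi_*<\infty$, $c$ is Dini-reducible, and (R) holds. Then the iterates stay bounded away from the boundary of the orthant, and every limit point $x^*$ admits a subsequence satisfying (21).*

*The hypotheses on $c$ in (ii) and (iii) hold whenever $c$ is definable, and in particular whenever it is real analytic.*

*Proof:* Part (i) is Lemma 6. In (ii), the existence of $x^*$ follows from compactness, and $x^*$ is feasible by (i). Set $\Phi:=\varphi_*+1$. By Lemma 4(a), it suffices to find a subsequence with $x_k\to x^*$ and $\Psi_k\to0$.

Suppose that none exists. Then there are $\epsilon,r>0$ such that $\Psi_k\ge\epsilon$ for all large $k$ with $x_k\in B:=\{x:\|x-x^*\|\le2r\}$. Take $\bar\nu$ from Lemma 5, and decrease $r$ so that $\varphi\le\Phi$ and $\nu\le\bar\nu$ on $B$. Every large $k$ with $x_k\in B$ is then an f-iteration satisfying (18).

If the iterates eventually remain in $B$, then $w_k$ is eventually a positive constant. By (i) and Lemma 5, the stepsizes are eventually bounded away from zero. Then (18) gives $\varphi_k\to-\infty$, which is impossible.

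The iterates therefore leave $B$ infinitely often. Take $x_{k_i}\to x^*$, and let $l_i>k_i$ be the first later index with $x_{l_i}\notin B$. For large $i$ we have $\|x_{l_i}-x_{k_i}\|\ge r$. Summing (18) gives
$$\varphi_{l_i}\le\varphi_{k_i}-\eta\sigma r/D.$$
Since $\varphi_{k_i}\to\varphi_*$, this contradicts the definition of $\varphi_*$ and proves (ii).

Under the hypotheses of (iii), Lemma 7 gives $\varphi_k\to\varphi_*$. The iterates thus lie in a compact subset of $\{x>0\}$, and every limit point has barrier value $\varphi_*$. Part (ii) applies to each of them. The final statement is Lemma 3(i). □

**Corollary 1** *In the setting of Theorem 1, let $\varphi_*<\infty$. Every limit point with barrier value $\varphi_*$ at which the error bound holds is a KKT point. If (R) holds and the error bound holds at every feasible $x>0$, then all limit points are KKT points and*
$$\lim_{k\to\infty}\big(\theta_k+\Psi_k+\|g_k+J_k^T\lambda_k\|\big)=0. \tag{22}$$

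*Proof:* The statements about limit points follow from Theorem 1 and Lemmas 2(ii) and 3(ii). For (22), take any subsequence converging to a point $x^*$, and let $\lambda^*$ be a multiplier there. Since $\nu_k\to0$, Lemma 4(c) gives $\|J_kd_k\|\le2\theta_k$ for large $k$. Along the subsequence,
$$g_k^Td_k=(g_k+J_k^T\lambda^*)^Td_k-(\lambda^*)^TJ_kd_k\to0.$$
Lemma 4(b) then gives $\Psi_k\to0$ along it. Since $\{x_k\}$ is bounded, $\Psi_k\to0$ along the whole sequence, and Lemma 4(a) completes the proof. □

Some comments on the hypotheses are in order.

- Condition (R) holds under (RG5), because restoration is then called only finitely often. It also holds if restoration steps have length $O(\theta_k^q)$ for some $q>0$. Part (ii) of Theorem 1 needs neither (R) nor (RG5).
- The case $\varphi_*=\infty$ cannot be excluded without further assumptions. It occurs in every infinite run satisfying (A) if no feasible point is strictly positive.
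- The multipliers $\lambda_k$ may be unbounded. For $C^2$ data, the bound on $H_k$ in (A3) can be enforced by projecting the multipliers onto a fixed ball before evaluating the Hessian. Unbounded sequences $\{H_k\}$ are not covered.

### 4.3 Unregularized Steps

The same analysis removes (RG3b) and (RG5) from the original algorithm.

**Corollary 2** *Let (A1), (A2), (RG2), and (RG4) hold along an infinite run with $\rho_k=0$ and $\varphi_*<\infty$. Suppose that each step either solves (2) and satisfies (8), or has the form $d_k=n_k+t_k$ with (6), (7), and $\|n_k\|\le\kappa_n\theta_k$ for a constant $\kappa_n$. Then $\theta_k\to0$, $\liminf\Psi_k=0$, and every limit point with barrier value $\varphi_*$ is a KKT point. If (R) also holds, then all limit points are KKT points and (22) holds.*

*Proof:* By (RG4), $\nu_k\le\theta_k/c_A$, and the error bound holds at every strictly positive feasible limit point. These facts suffice wherever reducibility or the error bound was used above. The arguments following Lemma 4 use the step only through that lemma and the case $\theta_k=0$ of Lemma 1, which also follows from Lemma 4(a) and (b). It remains to verify Lemma 4.

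In both variants, $W_kd_k+J_k^T\lambda_k=-g_k$ and $c_k+J_kd_k=0$. This gives (c), the second bound in (a), and
$$\|\lambda_k\|\le(G+M\|d_k\|)/c_A\qquad\text{on }\mathcal I_\Phi.$$
Under (8), the second case in the proof of Lemma 4 now applies.

Under (6) we have $-g_k^Td_k=t_k^TW_kt_k+t_k^TW_kn_k-g_k^Tn_k$. Hence (7) gives
$$\alpha_t\|t_k\|^2\le-g_k^Td_k+|t_k^TW_kn_k-g_k^Tn_k|\le-g_k^Td_k+\kappa_n\theta_k(M\|t_k\|+G).$$
Since $-g_k^Td_k\le G(\|t_k\|+\kappa_n\theta_k)$, the vectors $t_k$, $d_k$, and $\lambda_k$ are bounded on $\mathcal I_\Phi$. This proves (a). Finally, $\Psi_k^2\le2\|t_k\|^2+O(\theta_k^2)$ and $\theta_k=O(\nu_k)$ give (b) with $\beta=\alpha_t/2$. □

The proofs use no property of the step at iterations that call restoration while $\theta_k$ exceeds a fixed threshold $\theta_{inc}$. Moreover, (RG3b) implies $\|n_k\|=O(\theta_k)$, and $\|t_k\|\le\Psi_k+\|n_k\|$. Under (A1) and (A2), Corollary 2 therefore contains Theorem 2 of [6]. For the minimum-norm normal step, the bound on $n_k$ follows from (RG4) alone.

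## 5 Counterexamples

We now show that the exponent in (9) cannot be changed and that reducibility cannot be omitted. Call an infinite run a *failure* if it satisfies (A1)–(A3) and (R) and converges to a feasible point $x^*>0$ that is not asymptotically stationary.

**Theorem 2** *Let $\alpha_d\le1$, and fix all line-search constants other than $\theta_{max}$.*

*(i) Let $\kappa>0$ and $p\ge0$ with $p\ne2$. If the steps solve (2) with $\rho_k=\kappa\theta_k^p$ and satisfy (8), then a failure occurs for some polynomial $c$. The same is true for $\rho_k\equiv0$. When $p>2$ or $\rho_k\equiv0$, the failure can be chosen so that restoration is never called and the error bound holds at the limit.*

*(ii) If the steps are computed by PDR, then a failure occurs for some $c$ of class $C^\infty$.*

All examples use coordinates $(u,v)=x-(R,R)$. We choose a smooth $f$ so that $\varphi$ equals a stated linear function on $\{x\ge1\}$. We take $\Sigma_k=\mu X_k^{-2}$, $H_k=I-\Sigma_k$, and $\delta_k=0$. Then $W_k=I$, and exact solves satisfy (8). The iterates $(u_k,v_k)$ will be bounded independently of $R$, with $\|d_k\|\le3$. For large $R$, all trial points therefore lie in $\{x\ge1\}$ and $\alpha_k^{max}=1$.

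### 5.1 Too Little Regularization

*Proof of Theorem 2(i) for $p>2$ and for $\rho_k\equiv0$:* We treat both cases by allowing any $0\le\rho_k\le\kappa\theta_k^p$ with $p>2$. Let
$$\varphi=v,\qquad c=\big(h(u),\ v\,h(u)\big),\qquad h(u)=u+u^2.$$
Consider a point with small $u>0$ and $v\in[\frac12,\frac32]$. If $\rho=0$, the step is $(-h/h',0)$. If $\rho>0$, the step $d=(d_u,d_v)$ minimizes
$$d_v+\tfrac12\|d\|^2+\tfrac1{2\rho}\|c+Jd\|^2,$$
and comparison with $(-h/h',0)$ gives $\|d\|\le3$.

Set $y:=c+Jd=\rho\lambda$, so that $y_1=h+h'd_u$ and $y_2=vy_1+hd_v$. The first block row of (2) gives
$$y_2=-\rho\,\frac{1+d_v}{h},\qquad y_1=\rho\left(-\frac{d_u}{h'}+v\,\frac{1+d_v}h\right).$$
Since $\rho=O(u^p)$, we obtain $y=O(u^{p-1})$ and $d_v=O(u^{p-2})$. For small $u$ it follows that $d_u<0$ and $1+d_v>0$, and hence $y_1\ge0$. Therefore
$$0<u+d_u=\frac{u^2+y_1}{1+2u}=o(u).$$

Start at $(u_0,1)$ with $u_0>0$ small. By induction, full steps give $0<u_{k+1}\le u_k/2$, $\theta_{k+1}<(1-\gamma_\theta)\theta_k$, and $\sum_k|v_{k+1}-v_k|\le\frac12$. These steps satisfy FC and SDC. Since $\varphi$ is linear, they satisfy AC whenever SC holds. They are therefore accepted, and the iterates converge to a point $(0,v^*)$.

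The error bound holds at this point, because $\operatorname{dist}(x,\mathcal S)\le|u|\le2\theta(x)$ nearby. The range of $J^T$ there is spanned by $(1,0)$, while $g=(0,1)$. The limit is not a KKT point, and by Lemma 2 it is not asymptotically stationary. □

### 5.2 Too Much Regularization and Flat Constraints

The remaining examples use the freedom that Step 3 leaves to restoration, whose points we place just outside the filter. Let
$$\varphi=v-u,\qquad c=h(u),\qquad a:=\tfrac12\gamma_\alpha\min\{\gamma_\theta,\ \gamma_\varphi/2,\ \kappa_\theta2^{-s_\varphi}\},$$
where $h$ is nondecreasing on $[0,\infty)$ and $h(0)=0$. No point is asymptotically stationary, because the second component of $g+J^T\lambda$ always equals one. Every step has $d_v=-1$.

**Lemma 8** *Let $u_{-1}>u_0>u_1>\cdots$ tend to zero, let $\theta_k:=h(u_k)\in(0,1]$, and let $Q>0$. Suppose that, for all $k\ge0$,*

*(a) $\theta_k<(1-\gamma_\theta)\theta_{k-1}\le h(u_k+a\theta_k^{s_\theta})$;*

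*(b) $u_{k-1}-u_k\le Q(u_k-u_{k+1})$;*

*(c) the step computed at $u=u_k$ has $d_u\in[\frac12,1]$.*

*Set $E:=3+3Q$ and $\theta_{max}:=(1-\gamma_\theta)\theta_{-1}$. Then the points $(u_k,(1-E)u_k)$, $k\ge0$, form a run in which every iteration calls restoration.*

*Proof:* We have $\varphi_k=-Eu_k$. Assume inductively that all iterations before $k$ augmented the filter. By (c), $\frac32\le-g_k^Td_k\le2$, so $\alpha_k^{min}\ge2a\theta_k^{s_\theta}$. Every trial point $x^+=(u^+,v^+)$ that is tested therefore satisfies
$$u^+\ge u_k+a\theta_k^{s_\theta},\qquad\varphi(x^+)\ge\varphi_k-3(u^+-u_k).$$
Let $j\ge-1$ be the smallest index with $h(u^+)\ge(1-\gamma_\theta)\theta_j$. By (a), $j\le k-1$. If $j=-1$, the trial point is rejected by $\mathcal F_0$. Otherwise $h(u^+)<\theta_{j-1}$, so $u^+<u_{j-1}$, and (b) gives
$$\varphi(x^+)-\varphi_j\ge(E-3)(u_j-u_k)-3(u_{j-1}-u_j)\ge0.$$
The trial point then lies in the region added at iteration $j$. Thus FC always fails and restoration is called. By (a), the next point of the sequence satisfies FC and SDC. □

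*Proof of Theorem 2(i) for $0\le p<2$:* Take $h(u)=u^q$ with an integer $q$ such that $q(2-p)>2$. Eliminating $\lambda$ from (2) gives
$$d_u=\frac{1-(q/\kappa)u^{2q-1-pq}}{1+(q^2/\kappa)u^{2q-2-pq}}.$$
This is at most one and tends to one as $u\downarrow0$. Hence (c) holds if $u_{-1}\in(0,1]$ is small.

Let $\zeta:=(1-\gamma_\theta)^{1/q}$. Choose $u_k\in[\zeta u_{k-1}/2,\ \zeta u_{k-1})$ so close to the right endpoint that $u_k+au_k^{qs_\theta}\ge\zeta u_{k-1}$. Then (a) holds, and (b) holds with $Q=2/(\zeta(1-\zeta))$. Lemma 8 gives a run converging to $(0,0)$. It satisfies (R), because $\varphi_{k+1}-\varphi_k\le E\theta_k^{1/q}$. □

*Proof of Theorem 2(ii):* Let $\chi\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$, equal one on $[1,\infty)$, and increase strictly on $[0,1]$. Set $u_k:=1/(k+2)$ and $\theta_{-1}:=1$. Define $h:=0$ for $u\le0$, $h:=1$ for $u\ge1$, and
$$h(u):=\theta_k+(\theta_{k-1}-\theta_k)\,\chi\!\left(\frac{u-u_k}{u_{k-1}-u_k}\right)\qquad\text{on }[u_k,u_{k-1}].$$
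We choose $\theta_k$ recursively in $[\frac12(1-\gamma_\theta)\theta_{k-1},\ (1-\gamma_\theta)\theta_{k-1})$ so that
$$\theta_k+(\theta_{k-1}-\theta_k)\,\chi\!\left(\frac{a\theta_k^{s_\theta}}{u_{k-1}-u_k}\right)\ge(1-\gamma_\theta)\theta_{k-1}.$$
This is possible because the inequality is strict at the right endpoint. It gives (a), and (b) holds with $Q=3$.

On $[u_k,u_{k-1}]$, the $i$th derivative of $h$ is $O((1-\gamma_\theta)^k(k+2)^{2i})$. Hence $h\in C^\infty$. Since $h'(u_k)=0$, no solve with $\rho=0$ can satisfy (10). With exact solves, PDR uses $\hat\rho_k$ and returns $d_k=(1,-1)$, which gives (c). Lemma 8 applies.

Finally, $\ln(1/\theta_k)=O(k+1)$, so
$$\varphi_{k+1}-\varphi_k=O\big((k+1)^{-2}\big)=O\big((1+\ln(1/\theta_k))^{-2}\big).$$
The function $(1+\ln(1/s))^{-2}$, extended by one for $s\ge1$, is a Dini function. Thus (R) holds. □

## 6 Conclusions

A dual regularization of order $\|c(x_k)\|^2$ lets the inertia-free filter line search work without rank or invertibility assumptions. Under assumptions (A), for definable constraints and an infinite run with a strictly positive limit point, every limit point of lowest barrier value is asymptotically stationary. Under the restoration condition (R), all limit points are. No other power of the violation gives this guarantee, and smoothness of the constraints is not enough.

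The analysis concerns a fixed barrier parameter and bounded Hessian approximations. Stationarity for runs that approach only the boundary of the orthant, and the numerical performance of rule (9), remain to be studied.
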